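# Optimal Multisplitting in Near-Linear Time: *Distribution-Free Elimination of Partition Candidates*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of cutting the range of a numerical attribute into at most $k$ intervals so that an attribute evaluation function is optimized. For entropy, the Gini index, and most other functions, the standard algorithm takes time quadratic in the number $n$ of examples. We show that the quadratic cost disappears under the usual assumption of machine learning, that the examples are drawn independently from some distribution.

We give a deterministic algorithm that returns an exactly optimal partition on every input. On an independent sample with $m$ classes it runs in time $n\,(km\log n)^{O(1)}$, with high probability and in expectation. Nothing is assumed about the distribution: it may have atoms, and the labels may be free of noise. The algorithm handles every concave and cumulative evaluation function as a black box. The bound extends to the non-cumulative Gain Ratio and Normalized Distance.

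Two unconditional lower bounds complete the picture. With three intervals and $O(\log n)$ classes, every black-box algorithm needs $\Omega(n^2)$ evaluations on worst-case data and $\Omega(n/\log^3 n)$ evaluations on independent samples. Thus sampling lowers the exponent of the problem from exactly two to exactly one.

**Keywords:** numerical attributes, optimal partitions, concave functions, distribution-free analysis

## 1. Introduction

Many learning algorithms can use a numerical attribute only after its range has been divided into intervals. The division is made either once, before induction, or repeatedly at the nodes of a decision tree (Breiman et al., 1984; Fayyad and Irani, 1993; Quinlan, 1993). In *optimal multisplitting* one asks for the division into at most $k$ intervals that an evaluation function ranks best.

When the function is a sum over the intervals, dynamic programming solves the task in time quadratic in the number of cut points (Fisher, 1958; Fulton et al., 1995; Elomaa and Rousu, 1999). Training Set Error admits a linear-time algorithm (Birkendorf, 1997), and Elomaa and Rousu (2001) asked whether quadratic time is inherent for other functions.

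The main line of attack has been to eliminate candidates without losing the optimum. Fayyad and Irani (1992) discarded cut points inside runs of one class. Elomaa and Rousu (2004) extended this to runs with a constant class distribution, and they pruned the dynamic program with Jensen's inequality. Their techniques halve the running time on benchmark data but leave it quadratic. They closed by asking how much deviation from a constant class distribution can be tolerated.

The same dynamic program is used in changepoint detection. Killick et al. (2012) apply a similar pruning inequality and prove linear expected time in a model where the number of true changes grows linearly with $n$. Stronger rules (Tatti, 2013; Rigaill, 2015; Maidstone et al., 2017; Runge et al., 2025; Romano et al., 2026) are very fast in experiments, chiefly with one parameter per interval, which corresponds to two classes. The proven expected bounds that we know of assume a particular signal, such as a constant or piecewise constant distribution (Rigaill, 2015; Pishchagina et al., 2026). Approximation schemes need no such assumption, but they give up optimality (Guha et al., 2006; Tatti, 2019).

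This paper shows that exact multisplitting takes near-linear time on an independent sample from *any* distribution, for *any* concave and cumulative evaluation function. The dependence on the arity and on the number of classes is polynomial.

The idea is that a class frequency of size $N$ fluctuates by about $\sqrt N$ from one sample to another. Among $N$ examples we therefore treat about $\sqrt N$ neighboring cut points as one, whatever their class distributions, and the quadratic search over the resulting groups costs about $N$. The algorithm then either certifies its answer or finds a place where moving a few examples would beat the optimum, and it refines the grouping there. We prove that a random sample has few such places. The proof uses no property of the distribution or of the evaluation function.

We obtain the same kind of bound for the Gain Ratio (Quinlan, 1986) and the Normalized Distance (López de Màntaras, 1991), for which Elomaa and Rousu (2004) knew only exhaustive search. We also prove that no algorithm of this generality is subquadratic on all inputs.

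Several ideas have precedents. Refining an optimistic relaxation is the principle of coarse-to-fine dynamic programming (Raphael, 2001). That randomness separates an optimum from its competitors is the content of the isolation lemma (Mulmuley et al., 1987), and Beier and Vöcking (2006) use such gaps to certify solutions of rounded problems. Our counting argument is related to the injective proof of that lemma by Ta-Shma (2015) and to the perturbation method of Chatterjee (2019). In our setting no noise is added to the input, and the objective is not linear.

Section 2 fixes the notation. Section 3 presents the algorithm and proves it correct on all inputs. Section 4 proves the main result, Theorem 7, and extends it to ratio criteria and decision trees. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Partitions and their evaluation

There are $n\ge2$ examples from $m$ classes, and $k\ge2$ bounds the arity. The examples are sorted by the value of the attribute, with ties in any order. We write $(j,i]$ for the examples $j+1,\dots,i$, and $P_i\in\mathbb Z^m$ for the vector of class frequencies of $(0,i]$. Position $i$ is a *cut point* if $i\in\{0,n\}$ or if examples $i$ and $i+1$ have different values. An *interval* is a set $(j,i]$ where $j\le i$ are cut points.

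A *partition* $x$ is a sequence of cut points $0=x_0\le x_1\le\dots\le x_k=n$. Empty intervals are allowed, so smaller arities are included. The *table* $Z(x)$ is the $m\times k$ matrix with columns $z_t=P_{x_t}-P_{x_{t-1}}$. A *concave and cumulative* evaluation function has the form

$$F(Z)=\sum_{t=1}^k f(z_t),$$

where $f:[0,\infty)^m\to\mathbb R$ is concave and $f(0)=0$. The task is to find a partition that attains $\mathit{OPT}=\min_xF(Z(x))$.

Let $|z|=\sum_c z_c$. Every concave impurity function $\mathit{Imp}$ yields such an $f$, namely $f(z)=|z|\,\mathit{Imp}(z/|z|)$. This covers Average Class Entropy, and hence Information Gain, as well as the Gini Index and Training Set Error.

We use concavity only through Jensen's inequality. If a table is a convex combination of non-negative tables, then its value under $F$ is at least the same combination of their values. In particular, it is at least the smallest of them.

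As in the usual analysis of the dynamic program, an evaluation of $f$ takes $O(m)$ time, and arithmetic operations and comparisons on real numbers take unit time.

## 3. Optima-preserving elimination of interval candidates

Nothing in this section is random. We set $\gamma=5km$ and fix an integer $\Lambda\ge\gamma$. Its value affects only the running time and is chosen in Section 4.

### 3.1. Zones and moves

Halve the example sequence recursively. The root of the resulting binary tree is $(0,n]$. A *node* $(a,b]$ with at least two examples has the midpoint $\mu=\lfloor(a+b)/2\rfloor$ and the children $(a,\mu]$ and $(\mu,b]$.

An interval $(j,i]$ with at least two examples *belongs* to the unique node for which $a\le j<\mu<i\le b$. Its *arms* are $(j,\mu]$ and $(\mu,i]$. Shorter intervals have no arms.

The algorithm maintains a set of $q$ nodes, called *zones*, that together contain each example exactly once. A *label* is a triple $(Y,c,u)$ consisting of a zone, a class, and a power of two with $1\le u\le n$.

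*Definition 1.* An interval is *rich* for $(Y,c,u)$ if one of its arms contains at least $\Lambda u^2$ examples of class $c$ from $Y$. A *move* of a partition $x$ is an $m\times k$ table $M$ of one of two kinds. Either $M=0$, or $M$ has a label $(Y,c,u)$ and exactly two non-zero entries, $+u$ and $-u$. These lie in row $c$, in the columns of two intervals of $x$ that are rich for the label.

Let $K(x)$ be the convex hull of the moves of $x$. It is symmetric and contains the origin. For $0\le\lambda\le\gamma$, richness makes all tables in $Z(x)+\lambda K(x)$ non-negative. Define the *optimistic value*

$$F_\lambda(x)=\min_{M\in K(x)}F(Z(x)+\lambda M).$$

It is non-increasing in $\lambda$, and by concavity the minimum is attained at a move.

### 3.2. Bundles of cut points

Fix a node $(a,b]$ with midpoint $\mu$. Its *left* cut points are those in $[a,\mu)$ and its *right* cut points are those in $(\mu,b]$. Put

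$$g(D)=\lfloor 6k\sqrt{\Lambda D}\rfloor .$$

Suppose that a cut point $h$ lies strictly inside the zone $Y=(l,r]$. Its *signature* consists of $Y$ and the $3m$ numbers $g(|(P_h-P_{h'})_c|)$, where $h'\in\{l,\mu,r\}$ and $c$ is a class.

A *bundle* of the node is a maximal set of cut points on the same side of $\mu$ that have the same signature. A cut point on a zone border forms a bundle by itself. On one side of $\mu$ and within one zone, each number in the signature is monotone in $h$. Hence a bundle consists of consecutive cut points.

For a bundle $B$, let $d_c$ be the number of examples of class $c$ between its first and last cut point. If $d_c>0$, let $u_c$ be the least power of two with $u_c\ge d_c$, and let $Y$ be the zone that contains $B$.

**Theorem 1.** *The bundles of a node have the following properties.*

*(i) Let an interval belong to the node. Replacing one of its endpoints by another cut point of the same bundle does not change the labels for which it is rich.*

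*(ii) Let $h\in B$ and $d_c>0$. Every interval that belongs to the node and has the endpoint $h$ is rich for $(Y,c,u_c)$. Moreover, if all examples on the side of $h$ away from $\mu$ are divided into at most $k$ intervals, then one of these is rich for $(Y,c,u_c)$.*

*(iii) A node with $N$ examples has $O(k\sqrt{\Lambda mqN})$ bundles.*

**Proof:** (i) Only the part of one arm that lies in $Y$ changes. This part runs from the endpoint to one of $l,\mu,r$, the same one for the whole bundle. Its frequency $D$ of class $c$ satisfies $D\ge\Lambda u^2$ if and only if $g(D)\ge6k\Lambda u$. The signature determines whether this holds.

(ii) Fix $h'\in\{l,\mu,r\}$. As $h$ runs over $B$, the number of class $c$ examples between $h$ and $h'$ ranges from some $D$ to $D+d_c$. Since $g(D)=g(D+d_c)$,

$$6k\sqrt{\Lambda(D+d_c)}<6k\sqrt{\Lambda D}+1 .$$

Squaring gives $35k^2\Lambda d_c<12k\sqrt{\Lambda D}$. As $u_c<2d_c$, it follows that

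$$D>8k^2\Lambda d_c^2>2k\Lambda u_c^2 .$$

The arm that ends at $h$ contains all examples between $h$ and the nearer of $\mu$ and the zone border in that direction. This proves the first claim.

On the other side, the examples between $h$ and the zone border are covered by at most $2k$ arms and one-example intervals. One of these contains more than $\Lambda u_c^2$ examples of class $c$ from $Y$, and so it is an arm.

(iii) The zone borders and $\mu$ cut the node into at most $\min\{q+1,N\}=O(\sqrt{qN})$ pieces. Consider a piece with $N'$ examples of class $c$. Each of the three signature numbers of that class changes at most $7k\sqrt{\Lambda N'}$ times within it. There are at most $(q+1)m$ pairs of a piece and a class, and their values $N'$ sum to $N$. The Cauchy–Schwarz inequality gives the bound. □

Let $h_B$ be the first cut point of $B$ and $e_c$ the $c$-th unit vector. The *corners* of $B$ are $P_{h_B}$ and the $m$ vectors $P_{h_B}+md_ce_c$. Every $P_h$ with $h\in B$ is a convex combination of the corners. For each corner $v$, the difference $v-P_h$ vanishes in the classes with $d_c=0$, and

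$$\sum_{c:\,d_c>0}\frac{|(v-P_h)_c|}{u_c}\le 2m. \tag{1}$$

We now describe how to pretend that a cut has been made at a corner. Let the $t$-th interval of $x$ belong to the node and have an endpoint $h\in B$. For $\xi$ in the convex hull of the corners, define the *shift* $\Delta(\xi)$, an $m\times k$ table, as follows.

- If $h$ is the left endpoint, column $t$ is $P_h-\xi$. For each class with $d_c>0$, the entry $(\xi-P_h)_c$ is put in row $c$ of the nearest earlier interval that is rich for $(Y,c,u_c)$.
- If $h$ is the right endpoint, column $t$ is $\xi-P_h$. For each class with $d_c>0$, the entry $(P_h-\xi)_c$ is put in row $c$ of the nearest later interval that is rich for $(Y,c,u_c)$.

All other entries are zero. The required rich intervals exist by Theorem 1(ii). They need not be adjacent to interval $t$, so the shift passes over intervals that are too short to absorb it.

**Theorem 2.** *Let $W\in Z(x)+\lambda K(x)$, where $\lambda+2m\le\gamma$. Then $W+\Delta(v)\in Z(x)+(\lambda+2m)K(x)$ for every corner $v$, and $F(W+\Delta(v))\le F(W)$ for at least one corner.*

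**Proof:** By Theorem 1(ii), each non-zero row $c$ of $\Delta(v)$, viewed as a table, is a move multiplied by $|(v-P_h)_c|/u_c$. Hence $\Delta(v)\in2mK(x)$ by (1). The shift is affine in $\xi$ and $\Delta(P_h)=0$. Therefore $W$ is a convex combination of the tables $W+\Delta(v)$, and Jensen's inequality applies. □

### 3.3. Selecting the intervals

We construct sets $E_1,\dots,E_k$ of intervals, where $E_t$ holds the candidates for the $t$-th interval. A *prefix* of length $t$ is a sequence of cut points $0=x_0\le\dots\le x_t$. It is *retained* if its intervals lie in $E_1,\dots,E_t$, respectively.

A *marked prefix* is a prefix together with an $m\times t$ table $M$ of one of the following *types*.

- *Blank:* $M=0$.
- *Open with $(Y,c,\pm u)$:* the only non-zero entry is $\pm u$, in row $c$ of an interval that is rich for $(Y,c,u)$, and $x_t$ lies strictly inside $Y$. The label and the sign are part of the type.
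- *Closed:* $M$ has two non-zero entries as in Definition 1.

Only $O(m\log n)$ types are possible at a given endpoint. The *$\lambda$-cost* of a marked prefix is $\sum_{t'\le t}f(z_{t'}+\lambda M_{t'})$, where $M_{t'}$ is a column of $M$.

Truncating a partition with a move gives a marked prefix. Suppose that this prefix is replaced by another of the same length and type, and that the later intervals stay rich for the same labels. Then the result is again a partition with a move. We call this a *substitution*.

Given $E_1,\dots,E_t$, the procedure $\mathit{Best}(t,\lambda)$ finds a retained marked prefix of least $\lambda$-cost for each endpoint and type. It is ordinary dynamic programming. Appending an interval either keeps the type, turns a blank prefix into an open one, or closes an open one. Thus each interval gives rise to $O(m\log n)$ transitions. Here and below, ties are broken in a fixed order.

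Suppose that $E_1,\dots,E_{t-1}$ are known, and put $\lambda=4m(t-1)$. Let $\pi(j,\tau)$ be the prefix that $\mathit{Best}(t-1,\lambda)$ finds for endpoint $j$ and type $\tau$. We put into $E_t$ all intervals with at most one example. Then we make two selections in each node that has a midpoint. A selection with no candidates is skipped.

*Left selection.* Take each left bundle $B$, type $\tau$, and corner $v$ of $B$. For every $j\in B$, compute the $\lambda$-cost of $\pi(j,\tau)$ after the entries $(v-P_j)_c$ have been added to it as in the definition of the shift. Choose a $j$ for which this cost is least. Let $J$ be the set of all cut points so chosen in the node.

*Right selection.* Take each right bundle $B$, type $\tau$, and corner $v$ of $B$. Consider the marked prefixes of type $\tau$ whose first $t-1$ intervals are retained and whose last interval is $(j,h_B]$ for some $j\in J$. Choose one whose $(\lambda+2m)$-cost is least after $v-P_{h_B}$ has been added to its last column. For its $j$, put $(j,i]$ into $E_t$ for all $i\in B$. To make this choice, it suffices to extend the prefixes found by $\mathit{Best}(t-1,\lambda+2m)$.

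The selections may discard every optimal partition. They do, however, keep a partition whose optimistic value is at least as good.

**Theorem 3.** *For $t=0,\dots,k$ there is a partition $x$ whose first $t$ intervals are retained and for which $F_{4mt}(x)\le\mathit{OPT}$.*

**Proof:** For $t=0$ take an optimal partition. Assume the claim for $t-1$, put $\lambda=4m(t-1)$, and let $M$ be a move with $F(Z(x)+\lambda M)\le\mathit{OPT}$. Let $(j,i]$ be the $t$-th interval of $x$. If it has at most one example, it lies in $E_t$ and we are done. Otherwise consider the node to which it belongs.

*The left endpoint.* Let $\tau$ be the type of the first $t-1$ columns of $M$. By a substitution, we may assume that this marked prefix is $\pi(j,\tau)$. Theorem 2 gives a corner $v$ of the bundle of $j$ with

$$F(Z(x)+\lambda M+\Delta(v))\le\mathit{OPT}.$$

Let $j'$ be the choice of the left selection for this bundle, $\tau$, and $v$. Form $x'$ and $M'$ from $\pi(j',\tau)$, the interval $(j',i]$, and the later intervals of $x$, keeping columns $t,\dots,k$ of $M$. By Theorem 1(i) this is a substitution. Let $\Delta'$ be the corresponding shift of $x'$.

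Compare $Z(x')+\lambda M'+\Delta'(v)$ with the table in the last display. Column $t$ equals $P_i-v+\lambda M_t$ in both, and the later columns also agree. The first $t-1$ columns cost no more in total, by the choice of $j'$. Theorem 2 now gives $F_{\lambda+2m}(x')\le\mathit{OPT}$.

*The right endpoint.* Put $\lambda'=\lambda+2m$. Let the move $M''$ attain $F_{\lambda'}(x')$, and let $\tau'$ be the type of its first $t$ columns. Apply Theorem 2 at the endpoint $i$. It gives a corner $v'$ of the bundle of $i$ for which the shifted table has value at most $\mathit{OPT}$.

Column $t$ of this table is $v'-P_{j'}+\lambda'M''_t$. Since $j'\in J$, Theorem 1(i) shows that its first $t$ columns are those of a candidate in the right selection for this bundle, $\tau'$, and $v'$. Substitute the chosen candidate, with its last interval ending at $i$, and call the new partition $x''$. Its first $t$ intervals are retained.

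In the shifted table of $x''$, the first $t$ columns cost no more than before. The later columns are unchanged, because there the shift depends only on $v'$, $i$, and the later intervals. By Theorem 2, $F_{\lambda'+2m}(x'')\le\mathit{OPT}$, and $\lambda'+2m=4mt$. □

### 3.4. The search algorithm

The algorithm is given in Table 1. Each *pass* compares the best true value and the best optimistic value of the retained partitions. Both are read from $\mathit{Best}(k,\gamma)$ at the endpoint $n$. If they differ, one zone is halved.

*Table 1.* Exact multisplitting by zone refinement.

```
procedure Search(P, f, k, Λ)
(1)  zones ← { (0,n] };
(2)  repeat {
(3)     form the bundles of all nodes;
(4)     for t ← 1 to k  construct E_t as in Section 3.3;
(5)     upper ← min F(Z(x)) over retained partitions x;
(6)     lower ← min F(Z(x) + γM) over retained x and moves M of x;
(7)     if (lower = upper) return a partition that attains upper;
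(8)     replace the zone of the move that attains lower by its children; }
```

**Theorem 4.** *Search returns an optimal partition. Whenever it reaches line 8, $\mathit{lower}<\mathit{OPT}$. If it ends with $q$ zones, it makes $O(k^3m^5\Lambda q^2\,n\log^3n)$ evaluations of $f$, and its running time is at most $O(m)$ times this bound.*

**Proof:** By Theorem 3 there are a retained partition $x$ and a move $M$ with $F(Z(x)+4kmM)\le\mathit{OPT}$. Since

$$Z(x)+4kmM=\tfrac15Z(x)+\tfrac45(Z(x)+\gamma M),$$

Jensen's inequality gives

$$\tfrac15\,\mathit{upper}+\tfrac45\,\mathit{lower}\le\mathit{OPT}\le\mathit{upper}.$$

If $\mathit{lower}=\mathit{upper}$, both equal $\mathit{OPT}$. Otherwise $\mathit{lower}<\mathit{OPT}$. The move on line 8 is then non-zero, so its zone has at least two examples and can be split. Thus there are $q\le n$ passes.

Consider a node with $N$ examples and $\beta$ bundles. We have $|J|=O(\beta m^2\log n)$. The right selection makes $O(m\log n)$ evaluations for each bundle, corner, and member of $J$. By Theorem 1(iii) this amounts to

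$$O(\beta^2m^4\log^2n)=O(k^2m^5\Lambda qN\log^2n)$$

evaluations. The sizes of all nodes sum to $O(n\log n)$, and there are $k$ values of $t$. Hence the right selections of one pass make $O(k^3m^5\Lambda q\,n\log^3n)$ evaluations.

The remaining work is smaller. The left selections of a pass make $O(k^2m^2n\log^2n)$ evaluations. Each $E_t$ has $O(m^2n\log^2n)$ members, so the $O(k)$ calls of $\mathit{Best}$ make $O(k^2m^3n\log^3n)$ evaluations. Richness and signatures are read from the vectors $P_i$ within the stated time. □

## 4. Independent samples need only a few zones

It remains to bound $q$. From now on the examples are drawn independently from an arbitrary distribution on $\mathbb R\times\{1,\dots,m\}$, and $f$ is fixed before they are drawn. For a failure probability $0<\delta<1$ we set

$$L=\lceil\ln(4mn/\delta)\rceil,\qquad \Lambda=800\,\gamma^2k^2L. \tag{2}$$

### 4.1. Proof setting

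Let $p_c$ be the probability of class $c$. Let $G_c(T)$ be the probability that an example has class $c$ and a value at most $T$. We may generate an example by drawing its class $c$, drawing a *rank* $U$ uniformly from $(0,p_c]$, and taking as its value the least $T$ with $G_c(T)\ge U$. The value is then at most $T$ exactly when $U\le G_c(T)$.

Examples with the same class and value are indistinguishable to the algorithm. We may therefore assume that the examples of each class appear in the sorted sequence in order of rank.

Thresholds $-\infty\le T_1\le\dots\le T_{k-1}\le\infty$ define a partition of any sample, and every partition arises in this way. The points $G_c(T_t)$ divide $(0,p_c]$ into $k$ *ranges*, open on the left and closed on the right. An example of class $c$ falls into the $t$-th interval when its rank lies in the $t$-th range.

Fix a class $c$ and a power of two $u\le n$. Put

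$$s=\gamma ku,\qquad w=192s^2L,$$

so that $\Lambda u^2>4w$. Divide $(0,p_c]$ into consecutive *cells* $C_1,C_2,\dots$ of length $w/n$, again open on the left, followed by a shorter remainder. The cells do not depend on the sample, and the algorithm does not know them.

The sample is *regular* for $(c,u)$ if every cell contains between $w-w/(8s)$ and $w+w/(8s)$ examples and the remainder contains at most $2w$. The Chernoff bound states that a binomial variable with mean $w$ deviates from $w$ by more than $\varepsilon w$ with probability at most $2e^{-\varepsilon^2w/3}$, for $\varepsilon\le1$. If its mean is at most $w$, it exceeds $2w$ with probability at most $e^{-w/3}$. Hence a given cell violates regularity with probability at most $2e^{-L}$, and the remainder with probability at most $e^{-L}$.

*Definition 2.* A *transfer* is an ordered pair of cells $(C_a,C_b)$ with $1\le|a-b|\le k$. In a regular sample it is *critical* if there are thresholds, called a *witness*, with two properties. First, each of $C_a$ and $C_b$ lies within a single range. Second, moving $s$ examples of class $c$ from the interval of $C_a$ to the interval of $C_b$ gives a table whose value is less than $\mathit{OPT}$.

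### 4.2. Split zones contain critical transfers

A move may connect intervals that are far apart. Concavity lets us replace it by a transfer between nearby cells.

**Theorem 5.** *Let the sample be regular for $(c,u)$. If Search splits $Y$ because of a move with label $(Y,c,u)$, then $Y$ contains all examples of both cells of some critical transfer.*

**Proof:** Let $x$ and $M$ attain $\mathit{lower}$, and choose thresholds that define $x$. By Theorem 4, $F(Z(x)+\gamma M)<\mathit{OPT}$. Call a cell *clean* if it lies within one range and all its examples are in $Y$.

Each of the two intervals affected by $M$ has more than $4w$ examples of class $c$ in $Y$, and these are consecutive in rank. The cells (or remainder) that hold the first and the last of them contain at most $4w$ examples together. So another cell lies strictly between these two, and that cell is clean.

List the clean cells in order, from one in the interval that loses examples to one in the interval that gains them. Cells are non-empty, so every cell on the way has all its examples in $Y$. Such a cell fails to be clean only if it has a point $G_c(T_t)$ in its interior, which happens for at most $k-1$ cells. Hence any two successive cells in the list form a transfer.

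At most $k-1$ of these transfers lead from one range into another. Let $M^1,\dots,M^\nu$ be the tables that move $u$ examples of class $c$ along them. Their sum telescopes to $M$, and so

$$Z(x)+\gamma M=\Big(1-\frac \nu k\Big)Z(x)+\frac1k\sum_{i=1}^\nu\big(Z(x)+\gamma kM^i\big).$$

The tables on the right are non-negative, because each cell has at least $s=\gamma ku$ examples. Since $F(Z(x))\ge\mathit{OPT}$, Jensen's inequality gives $F(Z(x)+\gamma kM^i)<\mathit{OPT}$ for some $i$. The corresponding transfer is critical. □

### 4.3. Critical transfers are rare

Carrying out a critical transfer produces a sample that is almost as likely as the original one. The optimal partition of the new sample must have a cut near the transfer, and so it reveals where the transfer took place. A sample with many critical transfers thus leads to many other samples, each of which can be reached in only a few ways. Such a sample must be improbable.

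**Theorem 6.** *For fixed $(c,u)$, the probability that the sample is regular and has at least $104k^3L$ critical transfers is at most $e^{-L}$.*

**Proof:** We generate the sample in two stages. The space of examples is divided into the cells, the remainder, and one part for all other classes. First draw, for each part, an infinite sequence of independent examples from that part. Then draw a multinomial vector $N$ of counts with total $n$, and take from each sequence as many initial examples as $N$ prescribes. Up to order, this gives an independent sample.

Fix the sequences, so that the sample and its optimal value $\mathit{OPT}(N)$ depend only on $N$. Call $N$ *bad* if its sample is as in the statement. Put $\Gamma=4k^3$.

The *span* of a transfer is the union of its two cells and the cells between them. A sequence of thresholds *meets* the transfer if some $G_c(T_t)$ lies in the span. A cell is in the span of at most $\sum_{d=1}^k2(d+1)\le3k^2$ transfers. Therefore a sequence of thresholds meets at most $3k^2(k-1)\le\Gamma$ transfers. If it does not meet a transfer, the whole span lies within one range.

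*Many sets of transfers can be carried out.* Let $N$ be bad, and fix a witness for each critical transfer. Two critical transfers *conflict* if they share a cell or if the witness of one meets the other. A transfer shares a cell with at most $8k$ others, and $3k^2(k-1)+8k\le\Gamma$. So the conflict graph has average degree at most $2\Gamma$.

The graph has at least $26\Gamma L$ vertices, and hence at least $13\Gamma L$ vertices of degree at most $4\Gamma$. Pick $L$ of these one at a time, avoiding conflicts. Each pick excludes at most $5\Gamma$ vertices, so at least $8\Gamma L$ choices are always available. The number of conflict-free sets $A$ of size $L$ is therefore at least

$$(8\Gamma L)^L/L!\ \ge\ (8\Gamma)^L. \tag{3}$$

For $A'\subseteq A$, obtain the count vector $N^{A'}$ by subtracting $s$ from $N_a$ and adding $s$ to $N_b$ for every $(C_a,C_b)\in A'$.

*The probability changes little.* All cells have the same probability, and the transfers in $A$ use distinct cells. By regularity and $s\le w/(8s)$,

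$$\frac{\Pr(N)}{\Pr(N^A)}\le\prod_{(C_a,C_b)\in A}\Big(\frac{N_b+s}{N_a-s}\Big)^s\le\Big(\frac{4s+1}{4s-1}\Big)^{sL}\le e^L. \tag{4}$$

*The transfers can be recovered.* Let $A'\subseteq A$ be non-empty, and take the witness of one of its members. That witness meets no other member of $A'$, so the other transfers leave its table unchanged. Its own transfer brings its value below $\mathit{OPT}(N)$. Hence

$$\mathit{OPT}(N^{A'})<\mathit{OPT}(N).$$

Thresholds that meet no member of $A'$ have the same table under $N^{A'}$ as under $N$. Consequently, all optimal thresholds for $N^{A'}$ meet a member of $A'$.

Fix optimal thresholds for every count vector. Given only the vector $N^A$, some member of $A$ is among the at most $\Gamma$ transfers that its optimal thresholds meet. Undo that member and repeat. After $L$ steps we have recovered both $A$ and $N$. Thus each count vector equals $N^A$ for at most $\Gamma^L$ pairs $(N,A)$.

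Summing over all pairs with $N$ bad, and using (3) and (4), we obtain

$$(8\Gamma)^L\Pr(N\text{ is bad})\le\sum_{(N,A)}\Pr(N)\le e^L\sum_{(N,A)}\Pr(N^A)\le(e\Gamma)^L .$$

Since $e/8<1/e$, the claim holds for every choice of the sequences, and hence also unconditionally. □

### 4.4. The time requirement

We can now prove the main result.

**Theorem 7.** *Let $F$ be concave and cumulative, and choose $\Lambda$ by (2). Search returns an optimal partition on every input. If the $n$ examples are drawn independently from any distribution, then with probability at least $1-\delta$ it runs in time*

$$n\,\big(km\log(n/\delta)\big)^{O(1)} .$$

*With $\delta=n^{-2}$, its expected running time is $n\,(km\log n)^{O(1)}$. The constants depend neither on $F$ nor on the distribution.*

**Proof:** There are at most $m(1+\log_2n)\le mn$ pairs $(c,u)$. For one $u$, all classes together have at most $n/w$ cells, so there are at most $n$ cells in total. By the Chernoff bounds and Theorem 6, the following fails with probability at most $(2n+2mn)e^{-L}\le\delta$: for every pair $(c,u)$ the sample is regular and has fewer than $104k^3L$ critical transfers.

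Assume that it holds. By Theorem 5, each split zone can be charged to a critical transfer whose examples it contains. A node is split at most once, and an example lies in at most $\lceil\log_2n\rceil$ nodes that can be split. Hence

$$q=O(k^3mL\log^2n).$$

Theorem 4 now gives $O(k^{13}m^9L^3\,n\log^7n)$ evaluations and the stated time. Since $q\le n$ on every input, an event of probability $n^{-2}$ contributes only $n\,(km\log n)^{O(1)}$ to the expected time. □

### 4.5. Gain ratio and normalized distance

Let $\eta(z)=|z|H(z/|z|)$, where $H$ is the entropy. Consider

$$R(x)=\frac{\eta(P_n)-\sum_t\eta(z_t)}{\sum_t\psi(z_t)} .$$

With $\psi(z)=-|z|\log(|z|/n)$, this is the Gain Ratio. With $\psi(z)=-\sum_cz_c\log(z_c/n)$, it is one minus the Normalized Distance. In both cases $\psi$ is concave. The denominator is non-negative, and when it vanishes so does the numerator. Such partitions are excluded, and we assume that some partition remains.

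Ratios can be reduced to sums by introducing a parameter (Dinkelbach, 1967; Megiddo, 1979). Together with the quadratic dynamic program, this already gives polynomial time. For tree-structured attributes, Almuallim et al. (1996) gave an efficient algorithm for the Gain Ratio. To reach near-linear time we use the batched parametric search of Megiddo (1983). The additional difficulty is that the parameter depends on the sample.

**Theorem 8.** *A partition of arity at most $k$ that maximizes the Gain Ratio, or minimizes the Normalized Distance, can be found exactly on every input. On an independent sample the time is $n\,(km\log(n/\delta))^{O(1)}$ with probability at least $1-\delta$.*

**Proof:** Let $\rho^*=\max_xR(x)$. For $\rho\ge0$ the function $f_\rho=\eta+\rho\psi$ is concave. Its optimal value is less than $\eta(P_n)$ if and only if $\rho<\rho^*$. So one run of Search tests whether $\rho<\rho^*$. If the test fails at $\rho=0$, any partition with a positive denominator is optimal. Assume that $\rho^*>0$.

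Search uses $f$ only to compare two sums of at most $k$ values $f(z)$. All arguments lie in $\{0,\dots,2n\}^m$, because a mark and a shift together change a frequency by at most its own size. For $f_\rho$, each comparison therefore asks for the sign of an affine function of $\rho$. These functions come from a family of at most $(2n+1)^{2km}$ members that does not depend on the sample.

The positive roots of the non-constant members divide $(0,\infty)$ into open gaps. Let $\mathcal R$ consist of zero, these roots, and one point from each gap. Apply Theorem 7 to every $\rho\in\mathcal R$ with failure probability $\delta/|\mathcal R|$. This adds $O(km\log n)$ to $L$. Search behaves identically throughout a gap. Hence, with probability at least $1-\delta$, the bounds on the time and on $q$ hold for all $\rho\ge0$ at once.

Now simulate Search for a value of $\rho$ just below the unknown $\rho^*$. A pass consists of $O(k^2)$ rounds of independent minimizations. Each minimization can be carried out as a tournament of depth $O(\log(kmn))$. The comparisons thus fall into $O(k^2q\log(kmn))$ batches, each of which is known once the earlier batches have been answered.

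To answer a batch, sort its positive roots and use the test in a binary search to find those less than $\rho^*$. This determines all signs just below $\rho^*$. In total, $(km\log(n/\delta))^{O(1)}$ runs of Search are made.

The simulation returns a partition $x$ that is optimal for $f_\rho$ for all $\rho$ sufficiently close to $\rho^*$ from below. For these $\rho$ its value is less than $\eta(P_n)$, so its denominator is positive and $R(x)>\rho$. Therefore $R(x)=\rho^*$. □

### 4.6. Multisplitting within decision tree learning

The examples that reach a node of a decision tree have been selected with the help of the data, so Theorem 7 does not apply to them directly. They are, however, the examples in a *box*, that is, a product of intervals of attribute values.

**Theorem 9.** *Let $n$ examples with $d$ numerical attributes be drawn independently from any distribution. With probability at least $1-\delta$, the following holds for all boxes and attributes at once. The $n'$ examples in the box can be multisplit optimally along the attribute in time $n'(kmd\log(n/\delta))^{O(1)}$. The evaluation function may be any fixed one covered by Theorem 7 or 8.*

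**Proof:** Put $\varepsilon=\delta/(dn^2)$. Using quantiles, divide each axis into $O(1/\varepsilon)$ pieces, each a single point or an interval of probability at most $\varepsilon$. With probability at least $1-\delta/2$, no piece contains two different sample values. In that case, any set of examples cut out by a box is also cut out by a box made of whole pieces.

There are $(dn/\delta)^{O(d)}$ boxes of the latter kind, and they do not depend on the sample. Given which examples fall into one of them, those examples are independent and identically distributed. Apply Theorem 7 or 8 to each such box and each attribute, dividing the failure probability $\delta/2$ evenly among them. □

Thus top-down induction with optimal multisplits takes near-linear time per level of the tree.

## 5. Limits of generic search

Call an algorithm *generic* if it accesses $f$ only by evaluating it, at points of its own choice, and always returns an optimal partition for every concave impurity function. It may be randomized. The dynamic program, its pruned version by Elomaa and Rousu (2004), and Search are all generic. We show that such algorithms cannot dispense with the sampling assumption, and that the exponent of $n$ in Theorem 7 is optimal even if reading the data is free.

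**Theorem 10.** *Let $\ell\ge1$, $N=2^\ell$, $k=3$, and $m=4\ell+3$. There is a concave impurity function on which every generic algorithm makes at least $N^2-1$ evaluations*

*(i) on a certain data set with $n=2N+1$ examples, and*

*(ii) with probability at least $1/2$, on an independent sample of size $n=\Theta(N^2\ell^3)$ from a certain distribution.*

*These bounds are $\Omega(n^2)$ and $\Omega(n/\log^3n)$, respectively.*

**Proof:** The classes are $\alpha,\beta,\omega$ and, for $i=1,\dots,2\ell$, the classes $i^+$ and $i^-$. Take a Gray code, which visits all of $\{0,1\}^\ell$ from the origin by changing one bit at a time. Record its $N-1$ steps as a word, writing $i^+$ when bit $i$ is set and $i^-$ when it is cleared. Let $V$ be this word over the bits $1,\dots,\ell$, and $V'$ the same word over the bits $\ell+1,\dots,2\ell$. The data set has distinct attribute values and the class sequence

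$$\alpha,\quad V\text{ reversed},\quad\beta,\quad V',\quad\omega .$$

For a frequency vector $z$ put $y_i=z_{i^+}-z_{i^-}$. On every interval, $y_i\in\{-1,0,1\}$. On the $N^2$ intervals that contain $\beta$ but neither $\alpha$ nor $\omega$, the vector $y$ takes each value in $\{0,1\}^{2\ell}$ exactly once.

Put $Q=12\ell+2$. For $v\in\{0,1\}^{2\ell}$ define

$$\begin{aligned}
\phi(z)&=-2\sum_i\max\{0,\,-y_i,\,y_i-z_\beta\},\\
\phi_v(z)&=\sum_{i:\,v_i=0}y_i+\sum_{i:\,v_i=1}(z_\beta-y_i)-z_\beta/2,\\
f(z)&=\min\{Q(z_\beta+z_\omega),\ Q(z_\alpha+z_\beta),\ Q(z_\alpha+z_\omega)+\phi(z)\},\\
f_v(z)&=\min\{f(z),\ Q(z_\alpha+z_\omega)+\phi_v(z)\}.
\end{aligned}$$

Both $f$ and $f_v$ are minima of linear functions, so they come from concave impurity functions. Adding a multiple of $|z|$ would make them non-negative without affecting the argument.

Comparing term by term gives

$$\phi_v(z)-\phi(z)\ge\|y-z_\beta v\|_1-z_\beta/2 .$$

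Hence $f_v(z)\ne f(z)$ only if $z_\beta>0$ and $\|y/z_\beta-v\|_1<1/2$. At any point $z$, at most one of the functions $f_v$ differs from $f$.

Next we find the optimum of $f_v$. Every interval costs at least $-4\ell-1/2$. An interval that contains two of $\alpha,\beta,\omega$ costs at least $Q-4\ell-1/2$, so a partition with such an interval has a positive value. In any other partition the two outer intervals cost zero. The middle one costs $-1/2$ if $y=v$, and zero otherwise. Thus the $N^2$ functions $f_v$ have distinct unique optimal partitions, each of which wins by at least $1/2$.

Run a generic algorithm on $f$. If it stops after fewer than $N^2-1$ evaluations, then two of the functions $f_v$ agree with all the answers it received. Its output is wrong for one of them. This proves (i).

For (ii), draw $n$ examples uniformly from the data set and divide all frequencies by $n/(2N+1)$. The functions are homogeneous, so this scaling does not change the optimal partitions. By Hoeffding's (1963) inequality, the scaled frequency of a class up to a given value deviates from its original value by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2n/(2N+1)^2)$. There are $O(N\ell)$ such frequencies. For a suitable $n=\Theta(N^2\ell/\varepsilon^2)$, all deviations are at most $\varepsilon$ with probability at least $1/2$.

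In each linear piece of $f_v$, the absolute values of the coefficients sum to $O(\ell)$. Take $\varepsilon$ to be a small enough constant multiple of $1/\ell$. Then all $2N+1$ attribute values occur in the sample, and the value of every partition changes by less than $1/4$. Each $f_v$ keeps its unique optimum, and the argument for (i) applies. □

## 6. Conclusions and further work

Whether optimal multisplitting needs quadratic time depends on where the data come from. For an algorithm that relies on concavity alone, quadratic time is unavoidable in the worst case, already with three intervals and logarithmically many classes. On an independent sample from any distribution, near-linear time suffices and optimality is retained. The upper bound covers all six evaluation functions studied by Elomaa and Rousu (2004), both in preprocessing and within decision tree learning.

The result also gives an answer to their question about merging neighbors whose class distributions differ. Arbitrary differences can be tolerated in a group of cut points, as long as the group is smaller than the sampling fluctuation of the surrounding frequencies. The places where this loses the optimum can be detected, and with high probability there are few of them.

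Our contribution is to the complexity of the problem, and we report no experiments. The exponents of $k$, $m$, and $\log n$ are large, and the value of $\Lambda$ in (2) exceeds the size of common benchmark data sets. Search is exact for every $\Lambda\ge5km$, so smaller values can be tried safely, although Theorem 7 does not cover them.

Two questions remain open. The first is whether time $O(kmn)$, up to logarithmic factors, is attainable on independent samples. The second is whether a near-linear bound holds when the arity is unbounded and is controlled only by a penalty on each interval.

## References

Almuallim, H., Akiba, Y., and Kaneda, S. 1996. An efficient algorithm for finding optimal gain-ratio multiple-split tests on hierarchical attributes in decision tree learning. In Proceedings of the Thirteenth National Conference on Artificial Intelligence. AAAI Press.

Beier, R. and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 35(4):855–881.

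Birkendorf, A. 1997. On fast and simple algorithms for finding maximal subarrays and applications in learning theory. In Proceedings of the Third European Conference on Computational Learning Theory. Springer, pp. 198–209.

Breiman, L., Friedman, J.H., Olshen, R.A., and Stone, C.J. 1984. Classification and Regression Trees. Wadsworth.

Chatterjee, S. 2019. A general method for lower bounds on fluctuations of random variables. Annals of Probability, 47(4):2140–2171.

Dinkelbach, W. 1967. On nonlinear fractional programming. Management Science, 13(7):492–498.

Elomaa, T. and Rousu, J. 1999. General and efficient multisplitting of numerical attributes. Machine Learning, 36(3):201–244.

Elomaa, T. and Rousu, J. 2001. On the computational complexity of optimal multisplitting. Fundamenta Informaticae, 47(1/2):35–52.

Elomaa, T. and Rousu, J. 2004. Efficient multisplitting revisited: Optima-preserving elimination of partition candidates. Data Mining and Knowledge Discovery, 8:97–126.

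Fayyad, U.M. and Irani, K.B. 1992. On the handling of continuous-valued attributes in decision tree generation. Machine Learning, 8(1):87–102.

Fayyad, U.M. and Irani, K.B. 1993. Multi-interval discretization of continuous-valued attributes for classification learning. In Proceedings of the Thirteenth International Joint Conference on Artificial Intelligence, pp. 1022–1027.

Fisher, W.D. 1958. On grouping for maximum homogeneity. Journal of the American Statistical Association, 53:789–798.

Fulton, T., Kasif, S., and Salzberg, S. 1995. Efficient algorithms for finding multi-way splits for decision trees. In Proceedings of the Twelfth International Conference on Machine Learning, pp. 244–251.

Guha, S., Koudas, N., and Shim, K. 2006. Approximation and streaming algorithms for histogram construction problems. ACM Transactions on Database Systems, 31(1):396–438.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58:13–30.

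Killick, R., Fearnhead, P., and Eckley, I.A. 2012. Optimal detection of changepoints with a linear computational cost. Journal of the American Statistical Association, 107:1590–1598.

López de Màntaras, R. 1991. A distance-based attribute selection measure for decision tree induction. Machine Learning, 6(1):81–92.

Maidstone, R., Hocking, T., Rigaill, G., and Fearnhead, P. 2017. On optimal multiple changepoint algorithms for large data. Statistics and Computing, 27(2):519–533.

Megiddo, N. 1979. Combinatorial optimization with rational objective functions. Mathematics of Operations Research, 4(4):414–424.

Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. Journal of the ACM, 30(4):852–865.

Mulmuley, K., Vazirani, U.V., and Vazirani, V.V. 1987. Matching is as easy as matrix inversion. Combinatorica, 7(1):105–113.

Pishchagina, L., Romano, G., Fearnhead, P., Runge, V., and Rigaill, G. 2026. Online multivariate changepoint detection: Leveraging links with computational geometry. Journal of the Royal Statistical Society, Series B.

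Quinlan, J.R. 1986. Induction of decision trees. Machine Learning, 1(1):81–106.

Quinlan, J.R. 1993. C4.5: Programs for Machine Learning. Morgan Kaufmann.

Raphael, C. 2001. Coarse-to-fine dynamic programming. IEEE Transactions on Pattern Analysis and Machine Intelligence, 23(12):1379–1390.

Rigaill, G. 2015. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. Journal de la Société Française de Statistique, 156(4):180–205.

Romano, G., Liehrmann, A., Fearnhead, P., and Rigaill, G. 2026. Papillon: Pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

Runge, V., Truong, C., and Querné, S. 2025. DUST: A duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.

Ta-Shma, N. 2015. A simple proof of the isolation lemma. Electronic Colloquium on Computational Complexity, Report TR15-080.

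Tatti, N. 2013. Fast sequence segmentation using log-linear models. Data Mining and Knowledge Discovery, 27(3):421–441.

Tatti, N. 2019. Strongly polynomial efficient approximation scheme for segmentation. Information Processing Letters, 142:1–8.
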